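# A SHORT CONVERGENCE PROOF FOR THE CASCADE SVM, WITH A CORRECTED HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Cascade trains support vector machines on subsets of the data and passes support vectors from layer to layer. Graf, Cosatto, Bottou and Vapnik assert that every Cascade attains the global optimum after finitely many layers. A five-point example shows that this assertion is false as stated. It becomes true if, infinitely often, the support vectors that are fed back determine the offset of the classifier. One support vector strictly between its bounds is enough for this. The corrected theorem is proved here in one paragraph from the expansion of a quadratic, without duality or the Karush-Kuhn-Tucker theorem. No weaker condition on the fed-back solution alone suffices. The same proof gives convergence with no condition on the offset when one suitably chosen example is added to the feedback.

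## RELATED DOCUMENTS

This note concerns Theorem 3 of H. P. Graf, E. Cosatto, L. Bottou and V. N. Vapnik, "Parallel Support Vector Method and Apparatus", US Patent 8,135,652 B2, 2012, called "the patent" below. The method also appears in H. P. Graf, E. Cosatto, L. Bottou, I. Durdanovic and V. Vapnik, "Parallel Support Vector Machines: The Cascade SVM", NIPS 17, 2004.

## FIELD

The subject is the distributed training of support vector machines (SVMs), and specifically its convergence in finite time.

## BACKGROUND

Training an SVM means maximizing a concave quadratic with one coefficient per example. The examples with nonzero coefficients are the support vectors. Since the others can be deleted without changing the maximum, it is natural to solve small problems in parallel, merge their support vectors, and send the result back to be tested against all the data. This is the Cascade.

The patent argues for convergence through three theorems. The first shows that the best value in a layer cannot decrease. The second treats a feedback layer that makes no progress: it obtains the Karush-Kuhn-Tucker (KKT) conditions on each set of the layer and infers them on the union. The third combines these with finiteness. I know of no other proof for general Cascades.

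The inference in the second theorem has a gap. The KKT conditions assert the existence of a multiplier, the offset $b$ of the classifier, and different sets may need different offsets. That the offset can be non-unique, and only when all support vectors are at their bound, is shown in C. Burges and D. Crisp, "Uniqueness of the SVM Solution", NIPS 12, 1999.

Another way to establish progress is to change two coefficients at a time. The closest precedent for the proof below is E. Osuna, R. Freund and F. Girosi, "Training Support Vector Machines: an Application to Face Detection", CVPR, 130-136, 1997, where the objective is increased by pairing a violating example with a support vector strictly between its bounds. Violating pairs, and their selection by extreme gradients, are developed in S. Keerthi, S. Shevade, C. Bhattacharyya and K. Murthy, "Improvements to Platt's SMO Algorithm for SVM Classifier Design", Neural Computation 13, 637-649, 2001. The signed coefficients used below, and a general theory of such moves, appear in A. Bordes, S. Ertekin, J. Weston and L. Bottou, "Fast Kernel Classifiers with Online and Active Learning", JMLR 6, 1579-1619, 2005.

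Finite convergence of a related exchange scheme is proved in G. Notarstefano and F. Bullo, "Distributed Abstract Optimization via Constraints Consensus: Theory and Applications", arXiv:0910.5816. That framework takes the passage from local to global optimality as an axiom, whereas for the Cascade this passage is the point at issue.

## SUMMARY

The patent's statement cannot be proved verbatim, because its own binary architecture gives a counterexample. Theorem 1 below keeps the patent's definition of a Cascade and its conclusion. It adds one hypothesis: infinitely many of the fed-back solutions are *anchored*, meaning that their support vectors determine the offset. The kernel matrix may be singular, solutions need not be unique, and ties may be broken arbitrarily.

The idea is that an anchored solution which is not globally optimal can be improved by bringing in a single example. A feedback layer offers every example, so it must make progress. There is no need to certify optimality on each set or to reconcile the certificates afterwards.

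Theorem 2 replaces anchoring by the feedback of one additional example. Theorem 3 shows that every unanchored solution traps some Cascade, so the hypothesis of Theorem 1 is sharp as a condition on the fed-back solution.

The use of monotonicity and finiteness comes from the patent, and the two-coefficient move comes from the work cited above. This note contributes their combination into a direct proof, the counterexample, and the sharp corrected statement.

## BRIEF DESCRIPTION OF THE TABLE

TABLE 1 lists five examples on which the binary Cascade stops short of the optimum, with the coefficients and gradients at which it stops.

## DETAILED DESCRIPTION

### The optimization problem

Let $\Omega$ be a finite set of examples $(x_i,y_i)$ in which both labels $y_i=\pm1$ occur. Let $K$ be their kernel matrix, which is symmetric and positive semidefinite, and let $0<C<\infty$. In terms of the signed coefficients $z_i=y_i\alpha_i$, the dual SVM problem is to maximize

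$$W(z)=y^{\mathsf T}z-\tfrac12 z^{\mathsf T}Kz\qquad\text{subject to}\qquad 0\le y_iz_i\le C,\quad \sum_i z_i=0 .$$

For $S\subseteq\Omega$, let $W(S)$ be the maximum over feasible vectors that vanish outside $S$. Any maximizer is a *solution* of $S$, and the elements of its support are its *support vectors*.

The gradient at $z$ is $g=y-Kz$. If $z$ and $z+d$ are feasible, then $\sum_i d_i=0$. Expanding the quadratic therefore gives, for every real $b$,

$$W(z+d)-W(z)=\sum_i (g_i-b)\,d_i-\tfrac12 d^{\mathsf T}Kd\;\le\;\sum_i (g_i-b)\,d_i. \tag{1}$$

Each $z_i$ ranges over $[0,C]$ or $[-C,0]$. Say that $i$ *can rise* if $z_i$ is below the top of its interval, and *can fall* if $z_i$ is above the bottom.

Suppose that $i$ can rise, $j$ can fall, and $g_i>g_j$. A *transfer from $j$ to $i$* subtracts $\varepsilon$ from $z_j$ and adds it to $z_i$. For small $\varepsilon>0$ it preserves feasibility, and by (1) it increases $W$ by $\varepsilon(g_i-g_j)-O(\varepsilon^2)>0$.

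### A Cascade that stops too early

Take the points $\Omega=\{-2,-1,1,2,7\}$ on the real line, labeled by their signs, with $K(x,x')=xx'$ and $C=1/8$. Let $z$ be the vector in TABLE 1. Its value is $W(z)=7/32$, and its gradient is $g_i=y_i-x_i/4$.

**TABLE 1**

| $x_i$ | $-2$ | $-1$ | $1$ | $2$ | $7$ |
|---|---|---|---|---|---|
| $z_i$ | $0$ | $-1/8$ | $1/8$ | $0$ | $0$ |
| $g_i$ | $-1/2$ | $-3/4$ | $3/4$ | $1/2$ | $-3/4$ |
| can only | fall | rise | fall | rise | rise |

Put $D_1=\{-1,1,2\}$, $D_2=\{-2,7\}$ and $E=\{-2,-1,1,7\}$. Apply (1) with $b=5/8$ on $D_1$ and with $b=-5/8$ on $E$. In both cases every term with $d_i\ne0$ is negative, so $z$ is the unique solution of both sets, and hence of $\{-1,1\}$.

On $D_2$ the feasible vectors are $(-s,s)$ with $0\le s\le 1/8$, of value $2s-81s^2/2$. The maximum is $2/81$, at $s=2/81$, so both points are support vectors.

Now run the binary Cascade on the partition $D_1,D_2$. Merging their support vectors gives $E$. Feeding back the support vectors $\{-1,1\}$ of $E$ gives the sets $D_1$ and $E$. The successive layers are thus

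$$\{D_1,D_2\},\quad \{E\},\quad \{D_1,E\},\quad \{\{-1,1\}\},\quad \{D_1,E\},\quad \{\{-1,1\}\},\quad\dots$$

This sequence satisfies the patent's definition (Definition 1 below), and its best value is always $7/32$. It also passes the patent's stopping test, since successive passes return the same support vectors. Yet a transfer of $1/16$ from the point $-2$ to the point $2$ gives the value $1/4>7/32$.

Theorems 2 and 3 of the patent therefore fail, even though every subproblem here contains both classes and has a unique dual solution. The set $D_1$ needs an offset in $[1/2,3/4]$, while $E$ needs one in $[-3/4,-1/2]$.

### Formal statements and proofs

A *layer* $F_t$ is a nonempty family of subsets of $\Omega$, with value $W(F_t)=\max_{S\in F_t}W(S)$. In each layer choose any set attaining this maximum and any solution $z^t$ of that set. Let $A_t$ be the support of $z^t$.

**Definition 1** (Graf et al.). The sequence $(F_t)$ is a *Cascade* if:

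i) for every $t>1$, some set of $F_t$ contains $A_{t-1}$;

ii) for infinitely many $k$, every set of $F_k$ contains $A_{k-1}$, and the sets of $F_k$ cover $\Omega$.

A layer as in ii) is called a *feedback layer*, and $z^{k-1}$ is the solution *fed back* to it.

**Definition 2.** A solution is *anchored* if it has support vectors $p$ and $q$, possibly equal, such that $p$ can rise, $q$ can fall, and $g_p=g_q$.

Any support vector with $0<\alpha_p<C$ anchors the solution, with $q=p$. An unanchored solution thus has all its support vectors at the bound $C$, equally many from each class.

The definition has the following meaning, which the proofs do not use. The offsets permitted by the support vectors are the numbers $b$ with $g_p\le b\le g_q$ for all support vectors $p$ that can rise and $q$ that can fall. A solution is anchored exactly when there is only one such $b$.

**Theorem 1:** *If a Cascade feeds back an anchored solution at infinitely many feedback layers, then $W(F_t)=W(\Omega)$ for all sufficiently large $t$.*

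**Proof:** By i), $z^{t-1}$ is feasible for a set of $F_t$, so $W(F_t)$ never decreases. As $\Omega$ has finitely many subsets, $W(F_t)$ is constant from some $t_0$ on. Take a feedback layer $k>t_0$ for which $z=z^{k-1}$ is anchored by $p,q$, and put $b=g_p=g_q$. Suppose that some feasible $z+d$ has a larger value than $z$. By (1), $(g_i-b)d_i>0$ for some $i$. If $d_i>0$, then $i$ can rise and $g_i>g_q$, so transfer from $q$ to $i$. If $d_i<0$, then $i$ can fall and $g_i<g_p$, so transfer from $i$ to $p$. The improved vector is supported in $A_{k-1}\cup\{i\}$, which by ii) lies in a set of $F_k$. Hence $W(F_k)>W(F_{k-1})$, a contradiction. The constant value is therefore $W(z)=W(\Omega)$. $\square$

The same proof covers two common variants of the SVM.

*No offset.* If the constraint $\sum_i z_i=0$ is omitted, every Cascade reaches $W(\Omega)$ in finite time. Indeed, (1) holds with $b=0$ and yields an $i$ with $g_id_i>0$. In place of the transfer, add $\varepsilon d_i$ to $z_i$ alone, which gains $\varepsilon g_id_i-O(\varepsilon^2)>0$.

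*Hard margin.* Let $C=\infty$, with data separable in feature space so that the maxima exist. Then a Cascade reaches $W(\Omega)$ in finite time provided that some set in some layer contains both classes. A transfer starting from $z=0$ shows that this set has positive value. All later $z^t$ are therefore nonzero, and any of their support vectors anchors them.

For the original problem, one extra example in the feedback makes anchoring unnecessary. Call $p$ a *leader* for $z$ if it has the largest gradient among the examples of $\Omega$ that can rise. A leader always exists: a positive example can rise if $z=0$, and a negative support vector can rise otherwise.

**Theorem 2:** *Suppose that, at infinitely many feedback layers $F_k$ of a Cascade, all sets of $F_k$ contain a common leader for $z^{k-1}$. Then $W(F_t)=W(\Omega)$ for all sufficiently large $t$.*

**Proof:** Follow the proof of Theorem 1 at such a layer $k>t_0$, with $p$ the leader and $b=g_p$. The case $d_i>0$, $g_i>b$ is excluded by the choice of $p$. In the other case the transfer from $i$ to $p$ gives an improved vector supported in $A_{k-1}\cup\{p,i\}$, which lies in a set of $F_k$. This is the same contradiction. $\square$

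A particular Cascade may converge without anchored solutions. The last theorem shows that an unanchored solution never guarantees this by itself.

**Theorem 3:** *Let $z$ be an unanchored solution of some set, with support $A$. Two examples can be added to $A$ so that the resulting training set $\Omega'$ has $W(\Omega')>W(z)$ and admits a Cascade with $z^t=z$ for all $t$, the added coefficients being zero.*

**Proof:** If $z=0$, add one example of each class and let every layer consist of the two singletons. Only $0$ is feasible on a singleton, while a transfer gives $W(\Omega')>0$.

Otherwise $A$ contains both classes and all its coefficients are at the bound. Its negative examples can only rise, and its positive examples can only fall. Let $p$ be a negative example of $A$ with the largest gradient, and $q$ a positive one with the smallest. No transfer within $A$ improves $z$, so $g_p\le g_q$. Since $z$ is unanchored, $g_p<g_q$.

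Add copies $p'$ and $q'$ of $p$ and $q$, with coefficient zero. The copies have the same gradients as the originals, but $p'$ can fall and $q'$ can rise. A transfer from $p'$ to $q'$ shows that $W(\Omega')>W(z)$.

Now apply (1) with $b=g_p$ on $A\cup\{p'\}$ and with $b=g_q$ on $A\cup\{q'\}$. Every term is nonpositive, so $z$ solves both sets. The constant sequence $F_t=\{A\cup\{p'\},\,A\cup\{q'\}\}$, with $z^t=z$, is the required Cascade. $\square$

## WHAT IS CLAIMED

1. For the soft-margin SVM with offset, a Cascade as defined in the patent need not reach the global optimum.

2. It reaches the optimum in finite time if it feeds back an anchored solution infinitely often. No weaker condition on the fed-back solution alone guarantees this.

3. It also reaches the optimum in finite time if infinitely many feedback layers include a common leader in all their sets.

4. Without an offset, the patent's statement holds unchanged. With a hard margin and separable data, it holds provided that some set of some layer contains both classes.
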